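# ON THE LIMITS OF THE PEANO–RIEMANN INCLUSION FOR $C^{k-1,1}$ VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

La Torre proved that the second Peano directional derivative of a $C^{1,1}$ vector function lies in the convex hull of its second Riemann directional derivative. We show that this inclusion fails, even up to a constant multiple of the diameter of the hull, when the forward difference is shifted by one step or its order is raised. For the shifted second difference on $C^{1,1}$ and the third difference on $C^{2,1}$, we determine the largest error up to constant factors, for fixed Lipschitz constant and small diameter. The critical Hölder exponents are $1/\mu$ and $3/(2\mu+1)$, where $\mu$ is the exponent of approximation of $\log 3/\log 2$ by quotients of odd integers.

## 1. $C^{k-1,1}$ vector functions and the Peano–Riemann inclusion

Fix an integer $k\ge2$ and an open set $\Omega\subset\mathbb R^m$. We say that $f:\Omega\to\mathbb R^n$ is of class $C^{k-1,1}$ at $x_0$, with constant $K>0$, if on some ball centered at $x_0$ it has $k-1$ derivatives and

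$$\|f^{(k-1)}(x_1)-f^{(k-1)}(x_2)\|\le K\|x_1-x_2\|. \tag{1.1}$$

Vectors carry the Euclidean norm and multilinear maps the induced norm. We write $\Pi$ for the Taylor polynomial of $f$ of degree $k-1$ at $x_0$, and set $G=f-\Pi$. Two classical inequalities will be used.

(i) Taylor estimate: near $x_0$,

$$\|G^{(j)}(x)\|\le K\|x-x_0\|^{k-j},\qquad 0\le j\le k-1. \tag{1.2}$$

(ii) Landau–Kolmogorov inequality [9]: if $\phi:\mathbb R\to\mathbb R$ is bounded and $\phi^{(k-1)}$ has Lipschitz constant $L$, then

$$\|\phi'\|_\infty\le 2\|\phi\|_\infty^{1-1/k}L^{1/k}. \tag{1.3}$$

For $k=2$, let $f''_P(x_0;d)$ and $f''_R(x_0;d)$ be the cluster sets, as $t\downarrow0$, of $2G(x_0+td)/t^2$ and of $(f(x_0+2td)-2f(x_0+td)+f(x_0))/t^2$. La Torre [10, Theorem 3.3] proved that

$$f''_P(x_0;d)\subset\operatorname{conv}f''_R(x_0;d). \tag{1.4}$$

Optimality conditions are naturally stated with the set on the left (see [8, 10]), while the set on the right needs only values of $f$. The next example shows that (1.4) depends on the choice of the nodes $0,1,2$.

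*Example 1.1.* Let $\xi=2\pi l/\log(3/2)$, where $l$ is a positive integer, so that $2^{i\xi}=3^{i\xi}$. Put $f(x)=\frac12x^2\cos(\xi\log x)$ for $x>0$ and $f(x)=0$ otherwise. Then $f$ is of class $C^{1,1}$ and $f''_P(0;1)=[-1,1]$, whereas

$$\frac{f(3t)-2f(2t)+f(t)}{t^2}=\operatorname{Re}\Big(\frac{1+2^{i\xi}}2\,t^{i\xi}\Big). \tag{1.5}$$

The amplitude in (1.5) is $|\cos(\pi l\log2/\log(3/2))|$, which is arbitrarily small for suitable $l$. However, the Lipschitz constant of $f'$ grows with $l$. The example therefore leaves open what remains of (1.4) when $K$ is fixed.

Pointwise comparisons between Peano and Riemann derivatives go back to Marcinkiewicz and Zygmund [11]. The usual question is whether $k-1$ Peano derivatives and a convergent $k$th difference quotient force a $k$th Peano derivative. Fejzić [5] settled this for geometric nodes, and Fejzić and Freiling [6] for three-term differences. The answer is negative for the difference in (1.5), by [6, Theorem 2], and for forward differences of order at least three (see [5, Section 5]). The third-order counterexample of Ash, Catoiu, and Fejzić [1] uses the signs $(-1)^{i+j}$ at the points $2^i3^j$, which also underlie our construction. These results concern the existence of limits for functions with no smoothness assumption. They do not give estimates in $C^{k-1,1}$, where even the qualitative answer can be different (Corollary 4.4).

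Here we find the best substitute for (1.4) for the second difference with nodes $1,2,3$ and the third difference with nodes $0,1,2,3$. If $K=1$ and the Riemann derivative has diameter at most $\varepsilon$, the largest possible error is comparable, for all small $\varepsilon>0$, to

$$\Psi_k(\varepsilon)=\inf\big\{\varepsilon(h_1^2+h_2^2)+|h_1\log2+h_2\log3|^k:\ h\in\mathbb Z^2,\ h_1+h_2\text{ odd}\big\}, \tag{1.6}$$

with $k=2$ and $k=3$, respectively (Theorem 4.3). For the shifted third difference and for all higher orders, we prove a lower bound $c\varepsilon^\theta$ with $\theta<1$, without a matching upper bound (Theorem 5.2). The last section draws the consequences for optimality conditions.

## 2. Generalized directional derivatives of order $k$

Let $f$ be of class $C^{k-1,1}$ at $x_0$, let $\|d\|=1$, and let $a\in\{0,1\}$. The forward difference of order $k$ and shift $a$ is

$$\delta^d_{k,a}f(x_0;t)=\sum_{j=0}^k(-1)^{k-j}\binom kj f\big(x_0+(a+j)td\big). \tag{2.1}$$

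*Definition 2.1.* The Peano derivative $f^{(k)}_P(x_0;d)$ and the Riemann derivative $f^{(k)}_{R,a}(x_0;d)$ are the cluster sets, as $t\downarrow0$, of

$$k!\,\frac{G(x_0+td)}{t^k}\qquad\text{and}\qquad\frac{\delta^d_{k,a}f(x_0;t)}{t^k}. \tag{2.2}$$

We abbreviate these sets to $P$ and $R$. They are nonempty and compact, by (1.2) and because (2.1) annihilates $\Pi$. In examples with $m=1$ we always take $x_0=0$ and $d=1$.

*Definition 2.2.* For $\varepsilon\ge0$, let

$$\Phi_{k,a}(\varepsilon)=\sup\operatorname{dist}(p,\operatorname{conv}R), \tag{2.3}$$

where the supremum is over all $m,n,f,x_0,d$ with $K=1$ and $\operatorname{diam}R\le\varepsilon$, and all $p\in P$.

By homogeneity, $\Phi_{k,a}$ is the least nonnegative nondecreasing function for which

$$P\subset\operatorname{conv}R+K\,\Phi_{k,a}\Big(\frac{\operatorname{diam}R}K\Big)\mathbb B \tag{2.4}$$

always holds, where $\mathbb B$ is the closed unit ball. Thus (1.4) says that $\Phi_{2,0}=0$.

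Put $N=k+a$ and

$$w_j=\frac{(-1)^{N-j}j^N}{j!\,(N-j)!},\qquad Mu(s)=\sum_{j=1}^Nw_j\,u(s+\log j),\qquad W(\xi)=\sum_{j=1}^Nw_j\,j^{i\xi}. \tag{2.5}$$

For both values of $a$ we have $w_j=(-1)^{N-j}\binom k{j-a}j^k/k!$. It follows that $\sum_jw_j=1$ and that

$$u(s)=k!\,e^{-ks}G(x_0+e^sd)\qquad\text{satisfies}\qquad Mu(s)=e^{-ks}\delta^d_{k,a}f(x_0;e^s). \tag{2.6}$$

So $P$ and $R$ are the cluster sets of $u$ and $Mu$ at $-\infty$.

*Remark 2.3.* If $N=2$, then $Mu(s)=2u(s+\log2)-u(s)$. For bounded $u$ this gives $u(s)=\sum_{j\ge1}2^{-j}Mu(s-j\log2)$, which explains (1.4).

From now on, $c,c_1,c_2,\dots$ are positive constants depending only on $k$ and $a$, unless otherwise stated. An unnumbered $c$ may change from line to line.

## 3. Preliminary properties

The first lemma reduces upper bounds for $\Phi_{k,a}$ to estimates on the whole real line.

**LEMMA 3.1.** *Let $f$ be of class $C^{k-1,1}$ at $x_0$ with constant $K$, and let $p\in P$. There is a bounded function $v:\mathbb R\to\mathbb R^n$ such that $v(0)=p$, $v^{(k-1)}$ has Lipschitz constant $cK$, and $Mv(s)\in R$ for all $s$.*

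*Proof.* Let $g(t)=G(x_0+td)$. For small $t>0$ we have $\|g^{(j)}(t)\|\le Kt^{k-j}$ for $0\le j\le k$, almost everywhere when $j=k$. Each derivative of order at most $k$ of the function $u$ in (2.6) is a fixed linear combination of the terms $t^{j-k}g^{(j)}(t)$, with $t=e^s$. Hence, near $-\infty$, the functions $u,\dots,u^{(k-1)}$ are bounded by $cK$ and have Lipschitz constant $cK$.

Choose $s_l\to-\infty$ with $u(s_l)\to p$. By the Arzelà–Ascoli theorem, a subsequence of $u(s_l+\cdot)$ converges locally uniformly on $\mathbb R$, together with $k-1$ derivatives, to a function $v$. Along this subsequence, $Mv(s)=\lim_l Mu(s_l+s)\in R$. $\square$

Lower bounds will come from frequencies at which $W$ is small. Define

$$f_\xi(x)=\frac{x^k\cos(\xi\log x)}{k!}\quad(x>0),\qquad f_\xi(x)=0\quad(x\le0). \tag{3.1}$$

**LEMMA 3.2.** *Suppose that*

$$0<\varepsilon\le\beta\le(1+|\xi|)^{-k},\qquad 2\beta|W(\xi)|\le\varepsilon. \tag{3.2}$$

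*Then $\beta f_\xi$ is of class $C^{k-1,1}$ at $0$ with constant $1$, and it has $\Pi=0$, $P=[-\beta,\beta]$, and $R\subset[-\varepsilon/2,\varepsilon/2]$. In particular, $\Phi_{k,a}(\varepsilon)\ge\beta/2$.*

*Proof.* The derivatives of $f_\xi$ of order less than $k$ tend to zero at the origin. For $x>0$,

$$|f_\xi^{(k)}(x)|\le\prod_{j=1}^k|1+i\xi/j|\le(1+|\xi|)^k. \tag{3.3}$$

Since $|W(\xi)|\le1/2$ and $W(0)=1$, we have $\xi\ne0$. The claims on $P$ and $R$ follow from $u(s)=\beta\cos\xi s$ and $Mu(s)=\beta\operatorname{Re}(W(\xi)e^{i\xi s})$. $\square$

To find such frequencies we use a form of Khintchine's transference principle (compare [3, Chapter V]). We include the short proof.

**LEMMA 3.3.** *Let $\nu$ be a norm on $\mathbb R^D$ given by an inner product. Let $\chi$ be a homomorphism from $\mathbb Z^D$ to the unit circle such that $\chi(h)=1$ whenever $\nu(h)<1$. Then there is a real linear form $\ell$ with $\chi=e^{i\ell}$ on $\mathbb Z^D$ and $|\ell|\le\gamma_D\nu$ on $\mathbb R^D$, where $\gamma_D$ depends only on $D$.*

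*Proof.* Let $\Delta$ be the covolume of $\mathbb Z^D$ for this inner product. By Hermite's reduction theorem, $\mathbb Z^D$ has a basis $z_1,\dots,z_D$ with $\prod_j\nu(z_j)\le\gamma\Delta$, where $\gamma$ depends only on $D$. If $x=\sum_jx_jz_j$, Cramer's rule and Hadamard's inequality give $|x_j|\nu(z_j)\le\gamma\nu(x)$.

Let $\ell(z_j)\in(-\pi,\pi]$ be the argument of $\chi(z_j)$. It vanishes if $\nu(z_j)<1$, so $|\ell(z_j)|\le\pi\nu(z_j)$ in every case. Therefore $|\ell(x)|\le\pi D\gamma\,\nu(x)$. $\square$

## 4. The shifted second difference and the third difference

Throughout this section, $(k,a)$ is $(2,1)$ or $(3,0)$. In both cases $N=3$ and

$$M\phi(s)=\tfrac12\phi(s)-4\phi(s+\log2)+\tfrac92\phi(s+\log3). \tag{4.1}$$

Set $\lambda(x)=x_1\log2+x_2\log3$, and call $h\in\mathbb Z^2$ *odd* if $h_1+h_2$ is odd. The values of $\lambda$ on odd vectors form the set $\log2+\mathbb Z\log4+\mathbb Z\log6$, which is dense in $\mathbb R$ and does not contain $0$. Consequently, the nondecreasing function (1.6) satisfies

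$$\lim_{\varepsilon\downarrow0}\Psi_k(\varepsilon)=\Psi_k(0)=0,\qquad\lim_{\varepsilon\downarrow0}\frac{\Psi_k(\varepsilon)}\varepsilon=+\infty. \tag{4.2}$$

Also, $\varepsilon\le\Psi_k(\varepsilon)\le2$ for $0<\varepsilon\le1$.

The next lemma is the main upper estimate. Its proof uses a classical smoothing property of convex combinations of commuting contractions (see [7]), which we prove in the form (4.6).

**LEMMA 4.1.** *Let $\phi:\mathbb R\to\mathbb R$ be bounded, and let $\phi^{(k-1)}$ have Lipschitz constant $L$. Then, for every odd $h$,*

$$\|\phi\|_\infty\le74\|h\|^2\|M\phi\|_\infty+4^k|\lambda(h)|^kL. \tag{4.3}$$

*Proof.* On bounded functions with the supremum norm, define

$$A\phi(s)=\phi\big(s-\log\tfrac32\big),\qquad B\phi(s)=-\phi(s-\log3),\qquad Q=\tfrac89A+\tfrac19B. \tag{4.4}$$

The operators $A$ and $B$ are commuting invertible isometries, and $\|Q\|\le1$. By (4.1),
$$(I-Q)\phi(s)=\tfrac29M\phi(s-\log3).$$
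Put $\rho=\frac29\|M\phi\|_\infty$ and $\phi_J=Q^J\phi$ for an integer $J\ge1$. Then $\|\phi-\phi_J\|_\infty\le J\rho$ and $\|(I-Q)\phi_J\|_\infty\le\rho$.

Let $\pi_j=\binom Jj(8/9)^{J-j}(1/9)^j$, with $\pi_{-1}=\pi_{J+1}=0$. For $|y|\le\pi$ we have
$$\big|\tfrac89+\tfrac19e^{iy}\big|^2=1-\tfrac{32}{81}\sin^2\tfrac y2\le\exp\Big(-\frac{32y^2}{81\pi^2}\Big).$$
Fourier inversion therefore gives

$$\pi_j\le\frac1{2\pi}\int_{\mathbb R}\exp\Big(-\frac{16Jy^2}{81\pi^2}\Big)dy=\frac{9\sqrt\pi}{8\sqrt J}\le\frac2{\sqrt J}. \tag{4.5}$$

Since the sequence $(\pi_j)$ is unimodal,

$$\|(A-B)Q^J\|=\Big\|\sum_{j=0}^{J+1}(\pi_j-\pi_{j-1})A^{J+1-j}B^j\Big\|\le2\max_j\pi_j\le\frac4{\sqrt J}. \tag{4.6}$$

Now $I-A=(I-Q)-\frac19(A-B)$ and $I-B=(I-Q)+\frac89(A-B)$. Hence each of the isometries $A^{\pm1},B^{\pm1}$ moves $\phi_J$ by at most $\rho+4J^{-1/2}\|\phi\|_\infty$.

The operator $U=A^{h_1}B^{-h_1-h_2}$ is a product of $H=|h_1|+|h_1+h_2|$ of these isometries, and $1\le H^2\le5\|h\|^2$. Telescoping and choosing $J=16H^2$, we obtain

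$$\|(I-U)\phi\|_\infty\le2J\rho+H\big(\rho+4J^{-1/2}\|\phi\|_\infty\big)\le33H^2\rho+\|\phi\|_\infty. \tag{4.7}$$

Because $h$ is odd, $U\phi(s)=-\phi(s+\lambda(h))$. Thus $\|(I+U)\phi\|_\infty\le|\lambda(h)|\,\|\phi'\|_\infty$. Writing $2\phi=(I-U)\phi+(I+U)\phi$ and using (1.3), we get

$$\|\phi\|_\infty\le37\|h\|^2\|M\phi\|_\infty+2|\lambda(h)|\,L^{1/k}\|\phi\|_\infty^{1-1/k}. \tag{4.8}$$

Either $\|\phi\|_\infty\le4^k|\lambda(h)|^kL$, or the last term in (4.8) is at most $\frac12\|\phi\|_\infty$. Both cases give (4.3). $\square$

The following lemma produces a frequency that matches the best choice of $h$ in (4.3).

**LEMMA 4.2.** *Let $0<\varepsilon\le1$ and $\psi=\Psi_k(\varepsilon)$. There exist real numbers $\xi,\tau$ and odd integers $b_1,b_2$ such that*

$$\xi\log2+9\tau=\pi b_1,\qquad\xi\log3+8\tau=\pi b_2, \tag{4.9}$$

$$1+|\xi|\le c_3\psi^{-1/k},\qquad|\tau|\le c_3(\varepsilon/\psi)^{1/2}. \tag{4.10}$$

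*Proof.* Define a norm on $\mathbb R^2$ by

$$\nu(x)^2=\frac{2\varepsilon}\psi\|x\|^2+\Big(\frac2\psi\Big)^{2/k}\lambda(x)^2. \tag{4.11}$$

If $h\in\mathbb Z^2$ and $\nu(h)<1$, then $\varepsilon\|h\|^2+|\lambda(h)|^k<\psi$, so $h$ is not odd. Lemma 3.3 thus applies to $\chi(h)=(-1)^{h_1+h_2}$ and gives a linear form $\ell$.

The forms $\lambda$ and $\sigma(x)=9x_1+8x_2$ are linearly independent, so we can write $\ell=\xi\lambda+\tau\sigma$. Evaluating at the two coordinate vectors gives (4.9). Let $y,z$ be the fixed vectors with $\lambda(y)=\sigma(z)=1$ and $\lambda(z)=\sigma(y)=0$. Then
$$|\tau|=|\ell(z)|\le c(\varepsilon/\psi)^{1/2},\qquad|\xi|=|\ell(y)|\le c(\varepsilon/\psi)^{1/2}+c\psi^{-1/k}.$$
Since $\varepsilon\le\psi\le2$, (4.10) follows. $\square$

**THEOREM 4.3.** *Let $(k,a)$ be $(2,1)$ or $(3,0)$. There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that*

$$c_1\Psi_k(\varepsilon)\le\Phi_{k,a}(\varepsilon)\le c_2\Psi_k(\varepsilon),\qquad0<\varepsilon\le\varepsilon_0. \tag{4.12}$$

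*The lower bound already holds for scalar functions of one variable. Moreover, every $f$ of class $C^{k-1,1}$ at $x_0$ with constant $K$ satisfies*

$$\|p-r\|\le c_2K\,\Psi_k\Big(\frac{\operatorname{diam}R}K\Big)\qquad\text{for all }p\in P,\ r\in R. \tag{4.13}$$

*Proof.* Given $p$ and $r$, take $v$ from Lemma 3.1. For a unit vector $\zeta\in\mathbb R^n$, put $\phi=\zeta\cdot(v-r)$. The weights $w_j$ sum to one, so $M\phi=\zeta\cdot(Mv-r)$ and $\|M\phi\|_\infty\le\operatorname{diam}R$. Lemma 4.1 gives

$$|\zeta\cdot(p-r)|\le c_2\big(\|h\|^2\operatorname{diam}R+K|\lambda(h)|^k\big) \tag{4.14}$$

for every odd $h$. Taking the supremum over $\zeta$ and the infimum over $h$ proves (4.13), and with it the upper bound in (4.12).

For the lower bound, take $\psi,\xi,\tau$ from Lemma 4.2. By (4.9),

$$2W(\xi)=1-8\cdot2^{i\xi}+9\cdot3^{i\xi}=1+8e^{-9i\tau}-9e^{-8i\tau}. \tag{4.15}$$

The constant and linear terms in $\tau$ both cancel. The inequality $|e^{iy}-1-iy|\le y^2/2$ then yields

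$$2|W(\xi)|\le612\,\tau^2\le612\,c_3^2\,\varepsilon/\psi. \tag{4.16}$$

Let $2c_1=\min\{c_3^{-k},(612c_3^2)^{-1}\}$ and $\beta=2c_1\psi$. By (4.2), $\beta\ge\varepsilon$ when $\varepsilon$ is small. The other conditions in (3.2) follow from (4.10) and (4.16). Lemma 3.2 gives $\Phi_{k,a}(\varepsilon)\ge c_1\psi$. $\square$

**COROLLARY 4.4.** *Let $(k,a)$ be $(2,1)$ or $(3,0)$, and let $f$ be of class $C^{k-1,1}$ at $x_0$. Then $R$ is a singleton if and only if $P$ is a singleton, and in that case $P=R$.*

*Proof.* If $R$ is a singleton, apply (4.13) with $\Psi_k(0)=0$. The converse follows from (2.6). $\square$

This qualitative statement can also be deduced from Wiener's Tauberian theorem [14], since $W$ has no real zero when $N=3$.

We now compute the exponent contained in (4.12). Let $\alpha=\log3/\log2$. Let $\mu$ be the supremum of the numbers $\omega$ for which

$$|b_1\alpha-b_2|<b_1^{1-\omega} \tag{4.17}$$

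has infinitely many solutions in odd positive integers $b_1,b_2$.

*Remark 4.5.* One has $\mu\ge2$ (see [13]). Indeed, let $p_j/q_j$ be the convergents of $\alpha$. Since consecutive convergents have determinant $\pm1$, one of $(q_j,p_j)$, $(q_{j+1},p_{j+1})$, and their sum has two odd entries $b_1,b_2$. For this pair, $|b_1\alpha-b_2|\le2/q_{j+1}\le4/b_1$.

On the other hand, $\mu$ is at most the irrationality exponent of $\alpha$. That exponent is less than $5.117$, by the linear independence measure for $1,\log2,\log3$ of Wu and Wang [15]. A recent preprint of Chudnovsky [4, Theorem 11.1] bounds it by $3$. Its conjectured value is $2$.

**THEOREM 4.6.** *Let $(k,a)$ be $(2,1)$ or $(3,0)$. Let $\theta_{k,a}$ be the supremum of the numbers $\theta$ such that $\Phi_{k,a}(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\downarrow0$. Then*

$$\theta_{2,1}=\frac1\mu,\qquad\theta_{3,0}=\frac3{2\mu+1}. \tag{4.18}$$

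*Proof.* By Theorem 4.3, it suffices to show that the corresponding exponent of $\Psi_k$ is $k/(k+2\mu-2)$. Constants in this proof may depend on $\omega$.

Let $\omega>\mu$. Then $|b_1\alpha-b_2|\ge c|b_1|^{1-\omega}$ for all odd integers $b_1,b_2$. The integers of Lemma 4.2 satisfy

$$|b_1|\le c\psi^{-1/k},\qquad|b_1\alpha-b_2|=\frac{(9\alpha-8)|\tau|}\pi\le c(\varepsilon/\psi)^{1/2}. \tag{4.19}$$

Hence $\psi^{(\omega-1)/k}\le c(\varepsilon/\psi)^{1/2}$. In other words, $\Psi_k(\varepsilon)\le c\,\varepsilon^{k/(k+2\omega-2)}$ for $0<\varepsilon\le1$.

Now let $1<\omega<\mu$. Take a solution of (4.17) in odd positive integers and put $\varepsilon=b_1^{-(k+2\omega-2)}$. For odd $h$, the integer $b_1h_1+b_2h_2$ is odd, so

$$1\le|b_1h_1+b_2h_2|\le\frac{b_1|\lambda(h)|}{\log2}+\|h\|\,b_1^{1-\omega}. \tag{4.20}$$

Thus either $|\lambda(h)|\ge(\log2)/(2b_1)$ or $\varepsilon\|h\|^2\ge b_1^{-k}/4$. It follows that
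$$\Psi_k(\varepsilon)\ge cb_1^{-k}=c\,\varepsilon^{k/(k+2\omega-2)}$$
along a sequence $\varepsilon\downarrow0$. Letting $\omega$ tend to $\mu$ from both sides completes the proof. $\square$

In particular, $0.195<\theta_{2,1}\le1/2$ and $0.267<\theta_{3,0}\le3/5$. The bound of [4] raises the lower estimates to $1/3$ and $3/7$. Each upper estimate is an equality if and only if $\mu=2$.

By Remark 2.3, inclusion (1.4) needs only bounded Peano quotients. In contrast, the Lipschitz condition in Theorem 4.3 and Corollary 4.4 cannot be relaxed to a Hölder condition.

*Example 4.7.* By Example 1.1, there are $\xi_l\ge1$ with $W(\xi_l)\to0$. Let $\varphi$ be smooth and supported in $(0,3)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1,2]$. Choose $s_l\to-\infty$ so that the intervals $I_l=[s_l,s_l+3l]$ satisfy $I_l\subset(-\infty,-\xi_l]$ and have mutual distances greater than $\log3$. Put

$$u(s)=\sum_{l\ge1}\varphi\Big(\frac{s-s_l}l\Big)\cos\xi_ls,\qquad f(x)=\frac{x^ku(\log x)}{k!}\quad(x>0), \tag{4.21}$$

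and $f(x)=0$ for $x\le0$. Then $|f^{(j)}(x)|\le cx^{k-j}(1+|\log x|)^k$ for $x>0$ and $j\le k$. So $f^{(k-1)}$ is Hölder continuous of every exponent less than $1$, and the Peano quotients are bounded.

The interval $[s,s+\log3]$ meets at most one $I_l$. If it meets $I_l$, then $|Mu(s)|\le|W(\xi_l)|+c/l$, and if it meets none, then $Mu(s)=0$. Hence $R=\{0\}$, although $P=[-1,1]$.

## 5. Differences of higher order

Now let $N=k+a\ge4$. By a *character* we mean a completely multiplicative function from the positive integers to the unit circle. Its values at the primes up to $N$ can be chosen freely, and we regard them as a point of a torus.

**LEMMA 5.1.** *For every $N\ge4$ there is a character $\chi$ with $\sum_{j=1}^Nw_j\chi(j)=0$.*

*Proof.* For a prime $q\le N$ with $q^2>N$, the sum has the form $\chi(q)E(\chi)+F(\chi)$, where $E$ and $F$ do not depend on $\chi(q)$. It suffices to find one character with $|F|\le|E|$ and another with $|F|\ge|E|$. Connectedness of the torus then gives a character with $|F|=|E|$, and a suitable value of $\chi(q)$ makes the sum vanish.

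For $N=4$, take $q=3$. Here $24E=-324$ and $24F=-4+96\chi(2)+256\chi(2)^2$. The latter equals $156$ when $\chi(2)=-1$ and $348$ when $\chi(2)=1$.

Let $N\ge5$. For every integer $y\ge3$ there is a prime in $(2y/3,y]$. For $y\le37$, one of $3,5,7,11,17,23,31$ will do. For $y\ge38$, this follows from Nagura's theorem [12] that $(x,6x/5)$ contains a prime whenever $x\ge25$.

If $N$ is odd, let $q$ be the largest prime not exceeding $N$, and put $J=q$. If $N$ is even, let $q$ be the largest prime not exceeding $N/2$, and put $J=2q$. Then $q\ge3$, $2N/3<J\le N$, and $N-J$ is even. Moreover,

$$E=w_J\quad(N\text{ odd}),\qquad E=w_q+w_J\chi(2)\quad(N\text{ even}). \tag{5.1}$$

We have $w_J\ge1$, because each of the $N$ factors of $J!\,(N-J)!$ is at most $J$. For even $N$ we also have $|w_q|/w_J\le2^{-N}\binom Nq\le1/2$. At the trivial character, therefore, $E\ge1/2$ and $F=1-E$. This gives $|F|\le|E|$.

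For the opposite inequality, we show that the mean of $|F|^2$ on the torus is at least the mean of $|E|^2$. The functions $\chi\mapsto\chi(j)$, $1\le j\le N$, are orthonormal. For even $N$ we have $q+1<J-1$ and
$$\Big|\frac{w_{q+1}}{w_q}\Big|=\frac{N-q}{q+1}\Big(1+\frac1q\Big)^N>1.$$
So, for either parity of $N$, it is enough to prove

$$w_{J-1}^2+w_{J+1}^2\ge w_J^2,\qquad\text{where }w_{N+1}=0. \tag{5.2}$$

If $J=N$, then $|w_{J-1}|/w_J=N(1-1/N)^N\ge N/4>1$. If $9\le J\le N-2$, Bernoulli's inequality and $N<3J/2$ give

$$\frac{|w_{J-1}w_{J+1}|}{w_J^2}=\frac{N-J}{N-J+1}\cdot\frac J{J+1}\Big(1-\frac1{J^2}\Big)^N\ge\frac{2J-3}{3(J+1)}\ge\frac12, \tag{5.3}$$

which implies (5.2). The only remaining pairs $(N,J)$ are $(8,6)$ and $(9,7)$. For these, the ratios $|w_{J-1}|/w_J$ and $|w_{J+1}|/w_J$ are

$$\begin{aligned}2\big(\tfrac56\big)^8&>0.46,&\tfrac27\big(\tfrac76\big)^8&>0.98&&(N=8),\\ \tfrac73\big(\tfrac67\big)^9&>0.58,&\tfrac14\big(\tfrac87\big)^9&>0.83&&(N=9).\end{aligned} \tag{5.4}$$

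In each row the squares add up to more than $1$. $\square$

**THEOREM 5.2.** *Let $a\in\{0,1\}$ and $k+a\ge4$. There are $c>0$ and $\theta\in(0,1)$, depending only on $k$ and $a$, such that $\Phi_{k,a}(\varepsilon)\ge c\varepsilon^\theta$ for all small $\varepsilon>0$. The bound already holds for scalar functions of one variable.*

*Proof.* Let $q_1,\dots,q_D$ be the primes up to $N$, and set $\lambda(x)=\sum_jx_j\log q_j$. By the theory of linear forms in logarithms [2], there are $c_4,\kappa>0$, depending only on $N$, such that

$$|\lambda(h)|\ge c_4\|h\|^{-\kappa},\qquad h\in\mathbb Z^D\setminus\{0\}. \tag{5.5}$$

For $V\ge1$, define $\nu(x)^2=V^{-2}\|x\|^2+c_4^{-2}V^{2\kappa}\lambda(x)^2$. By (5.5), the only integer vector with $\nu(h)<1$ is $h=0$. Take $\chi$ from Lemma 5.1, and apply Lemma 3.3 to $h\mapsto\prod_j\chi(q_j)^{h_j}$ to obtain $\ell$.

Fix $y\in\mathbb R^D$ with $\lambda(y)=1$, and put $\xi=\ell(y)$. If $h$ is the vector of prime exponents of an integer $j\le N$, then $h-\lambda(h)y\in\ker\lambda$, and so

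$$|\chi(j)-j^{i\xi}|\le|\ell(h-\lambda(h)y)|\le c/V. \tag{5.6}$$

Hence, for some $c_5\ge1$, we have $1+|\xi|\le c_5V^\kappa$ and $2|W(\xi)|\le c_5/V$. Now choose

$$V=\varepsilon^{-1/(k\kappa+1)},\qquad\theta=\frac{k\kappa}{k\kappa+1},\qquad\beta=c_5^{-k}V^{-k\kappa}=c_5^{-k}\varepsilon^\theta. \tag{5.7}$$

Then (3.2) holds for small $\varepsilon$, and Lemma 3.2 gives the result. $\square$

Theorems 4.3 and 5.2, together with (4.2), show that La Torre's difference is the only one in the family (2.1) that admits a linear estimate.

**COROLLARY 5.3.** *Let $k\ge2$ and $a\in\{0,1\}$. A constant $c$ such that $P\subset\operatorname{conv}R+c(\operatorname{diam}R)\mathbb B$ for all functions of class $C^{k-1,1}$ exists if and only if $(k,a)=(2,0)$.*

For $k+a\ge4$, we leave open whether $\Phi_{k,a}(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

## 6. Set-constrained optimization problems

Let $X\subset\Omega$, and let $C\subset\mathbb R^n$ be a pointed closed convex cone with dual cone $C^*=\{\zeta:\zeta\cdot y\ge0\text{ for all }y\in C\}$. As in [10], $x_0\in X$ is a local minimum point of $f$ on $X$ if $f(x)-f(x_0)\notin-C\setminus\{0\}$ for all $x\in X$ near $x_0$. The tangent cone $T(X,x_0)$ consists of the limits of sequences $d_l$ such that $x_0+t_ld_l\in X$ for some $t_l\downarrow0$.

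For $(k,a)=(2,0)$, a linear functional that is positive on $R$ is also positive on $P$, by (1.4). For the differences of Section 4, positivity is needed with a margin.

**THEOREM 6.1** (sufficient optimality condition). *Let $(k,a)$ be $(2,1)$ or $(3,0)$, and let $f$ be of class $C^{k-1,1}$ at $x_0\in X$ with constant $K$. Suppose that for every unit vector $d\in T(X,x_0)$ there is a unit vector $\zeta\in C^*$ such that $\zeta\cdot(\Pi(x)-f(x_0))\ge0$ for all $x\in X$ near $x_0$, and*

$$\max_{r\in R}\zeta\cdot r>c_2K\,\Psi_k\Big(\frac{\operatorname{diam}R}K\Big),\qquad R=f^{(k)}_{R,a}(x_0;d). \tag{6.1}$$

*Then $x_0$ is a local minimum point.*

*Proof.* Otherwise there are points $x_l=x_0+t_ld_l\in X$ with $t_l\downarrow0$, $\|d_l\|=1$, $d_l\to d\in T(X,x_0)$, and $f(x_l)-f(x_0)\in-C$. Let $\zeta$ correspond to $d$. Then $\zeta\cdot G(x_l)\le0$ for large $l$. By (1.2),

$$\|G(x_l)-G(x_0+t_ld)\|\le Kt_l^k\|d_l-d\|. \tag{6.2}$$

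So some $p\in f^{(k)}_P(x_0;d)$ has $\zeta\cdot p\le0$. But (4.13) and (6.1) imply $\zeta\cdot p>0$, a contradiction. $\square$

The last example shows that this margin is optimal up to a constant factor.

*Example 6.2.* Let $k+a\ge3$, $X=[0,+\infty)$, and $C=\mathbb R_+$. For small $\varepsilon>0$, take $\beta$ and $\xi$ from the proof of Theorem 4.3 or of Theorem 5.2, and put

$$f(x)=\beta f_\xi(x)+\frac{3\beta}4\,\frac{x^k}{k!}. \tag{6.3}$$

By Lemma 3.2, $f$ is of class $C^{k-1,1}$ at $0$ with $K=2$ and $\Pi=0$, and

$$P=\Big[-\frac\beta4,\frac{7\beta}4\Big],\qquad R\subset\Big[\frac{3\beta}4-\frac\varepsilon2,\ \frac{3\beta}4+\frac\varepsilon2\Big]. \tag{6.4}$$

Since $P$ contains negative numbers, $0$ is not a local minimum point. If $k+a=3$, then

$$\min R\ge\frac\beta4=\frac{c_1}2\Psi_k(\varepsilon)\ge\frac{c_1}4K\,\Psi_k\Big(\frac{\operatorname{diam}R}K\Big). \tag{6.5}$$

Thus Theorem 6.1 becomes false when $c_2$ is replaced by a constant smaller than $c_1/4$, even if the maximum in (6.1) is replaced by the minimum.

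Finally, $\varepsilon/\beta\to0$ in all the cases considered. Dividing (6.3) by $3\beta/4$ therefore gives the following. For every $k\ge2$ and $a\in\{0,1\}$ with $(k,a)\ne(2,0)$, and every $\eta>0$, there is a scalar $C^{k-1,1}$ function with $\Pi=0$ and $R\subset[1-\eta,1+\eta]$ for which $0$ is not a local minimum point on $[0,+\infty)$.
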